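\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{Uniform Convergence with Fat-Shattering Dimension:\\
A Short Proof without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal uniform convergence bound for real-valued functions in terms of the
fat-shattering dimension is usually proved by estimating covering numbers and then chaining.
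We give a short proof that needs neither step: a Taylor expansion compares a soft maximum
over the sample with one over a sparser sample.
The proof gives explicit constants and the optimal scale.
\end{abstract}

\begin{keyword}
Uniform convergence \sep Fat-shattering dimension \sep Lindeberg replacement
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\cF$ be a class of functions from $\cX$ to an interval $[a,b]$, and let
$X,X_1,X_2,\dots$ be i.i.d.\ points of $\cX$. The uniform convergence problem asks how
large $m$ has to be so that, whatever the law of $X$,
\[
\P\left(\sup_{f\in\cF}\left|\frac1m\sum_{i=1}^m f(X_i)-\E[f(X)]\right|>\e\right)\le\delta\;.
\]

\citet{Alon1997} showed that the answer is governed by the fat-shattering dimension of
\citet{Kearns1994}. Their estimate, like that of \citet{Bartlett1998}, contains superfluous
logarithmic factors. These were removed by \citet{Colomboni2025}, who proved that order of
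$(b-a)^2\e^{-2}\bigl(\fat_{c\e}(\cF)+\ln(1/\delta)\bigr)$ points suffice, for an
unspecified universal constant $c>0$. Later, \citet{Aiyer2026} reached the best possible
scale at the price of logarithmic factors, and \citet{Alon2026} obtained the optimal rate
and the optimal scale together.

Both proofs of the optimal rate rest on a substantial covering theorem.
\citet{Colomboni2025} chain over nets whose size is controlled by the entropy bound of
\citet{Mendelson2003}, in the form given by \citet{Rudelson2006}. Quoting Dudley's entropy
integral shortens their argument, but the entropy bound remains to be proved, which takes a
separating tree, a counting argument, a discretization, and a random selection of
coordinates. \citet{Alon2026} derive fractional covers of partial concept classes from
sample compression, round them with an $\e$-net theorem, turn them into covers of
real-valued classes, and align these covers so that they can be chained.

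In this note we prove the theorem of \citet{Colomboni2025}, at the optimal scale, without
approximating $\cF$ at all. We use no nets, no packing or growth-function estimates, and no
union bound over functions. The combinatorics is reduced to one inequality between indicator
functions, and the only result we import is McDiarmid's inequality.

\section{Preliminaries}

We write $\N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$, and $\Ind\{\cdot\}$ denotes an
indicator. A Rademacher variable is a uniform element of $\{-1,1\}$. Like
\citet{Colomboni2025}, we take $\cF$ to be a non-empty countable class of measurable
functions, which makes every quantity below measurable.

The inequality of \citet{McDiarmid1989} is used in the following form. If $X_1,\dots,X_m$
are independent and $\Delta=\Delta(X_1,\dots,X_m)$ varies by at most $1/m$ when a single
argument is changed, then $\P(\Delta>\E[\Delta]+s)\le e^{-2ms^2}$ for all $s>0$.

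\section{The Uniform Convergence Bound}

We recall the dimension, then state the result and compare it with earlier ones.

\begin{definition}[Fat-shattering Dimension]
For $\gamma>0$, distinct points $x_1,\dots,x_k\in\cX$ are $\gamma$-shattered by $\cF$ if
there are $r_1,\dots,r_k\in\R$ such that, for each $z\in\{-1,1\}^k$, some $f\in\cF$ satisfies
\[
z_i\bigl(f(x_i)-r_i\bigr)\ge\gamma\qquad\text{for all } i\in[k]\;.
\]
The supremum of the $k\ge0$ for which such points exist is denoted by $\fat_\gamma(\cF)$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix any $c\in(0,1/2)$ and let $C\coloneqq\bigl(120/(1-2c)\bigr)^2$. Let $a<b$, let
$\cF\subset[a,b]^{\cX}$, and let $X,X_1,X_2,\dots$ be i.i.d.\ $\cX$-valued random variables.
If $\e>0$, $\delta\in(0,1)$ and $m\in\N$ satisfy
\begin{equation}\label{eq:sample}
m\ge C\cdot\frac{(b-a)^2}{\e^2}\left(\fat_{c\e}(\cF)+\ln\frac2\delta\right)\;,
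\end{equation}
then, with probability at least $1-\delta$,
\[
\sup_{f\in\cF}\left|\frac1m\sum_{i=1}^m f(X_i)-\E[f(X)]\right|\le\e\;.
\]
\end{theorem}

Theorem~1 of \citet{Colomboni2025} is written with $\ln(1/\delta)$ in place of
$\ln(2/\delta)$. That form follows from \eqref{eq:sample} by doubling $C$ whenever
$\fat_{c\e}(\cF)\ge1$ or $\delta\le1/2$. Some such proviso is necessary, since that form is
false in dimension zero for $\delta$ close to~$1$.\footnote{Let $\cF$ contain only the
identity on $\cX=\{0,1\}$, let $X$ be uniform, and take $[a,b]=[0,1]$, $m=1$, $\e=1/4$ and
$\delta=e^{-1/(16C)}$. The condition with $\ln(1/\delta)$ holds, yet the deviation is always
$1/2$.} Because every $c<1/2$ is allowed, Theorem~\ref{thm:main} also contains the upper
bound of \citet[Theorem~1.1]{Alon2026}, whose scale parameter is twice ours.

Several ingredients of the proof are borrowed. Comparing real functions with thresholds, up
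to a margin, so as to obtain partially defined binary functions is a known device
\citep{Bartlett1998,Aiyer2026,Alon2026}. The expectation of the variable $N$ in
Lemma~\ref{lem:lower} is, after normalization, the generalized Rademacher complexity of such
a partial class, which \citet{Zou2026} bounds by chaining over the covers of
\citet{Alon2026}. The inequality behind Lemma~\ref{lem:halving} is the inductive step in the
proof of the Sauer--Shelah lemma by \citet{Pajor1985}, and \citet{Alon2021} used it in a
halving argument for partial classes. Shattering probabilities measure the size of a class
in \citet{Hanneke2012} and \citet{Goel2023}. Lemma~\ref{lem:replacement} is an instance of
the replacement method of \citet{Lindeberg1922}, which was applied to soft maxima by
\citet{Chatterjee2005} and to the comparison of sparse and dense models by
\citet{Korada2011}. What is new, to our knowledge, is the soft maximum \eqref{eq:phi} and
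the recursion \eqref{eq:recursion} that it satisfies. This recursion, which runs over
geometrically growing sample sizes, does the work of both the covering theorem and the
chaining.

\section{Auxiliary results}\label{sec:aux}

In this section $\cF\subset[0,1]^{\cX}$, $m\in\N$ and $\gamma>0$ are fixed, and
$d\coloneqq\max\{1,\fat_\gamma(\cF)\}$ is assumed to be finite.

A \emph{query} is a pair $q=(x,r)\in\cX\times[0,1]$, and a \emph{test} is a pair $(q,z)$
with $z\in\{-1,1\}$. A function $f$ \emph{passes} this test if $z(f(x)-r)\ge\gamma$, and
\emph{fails} it otherwise. For $\cG\subset\cF$, let $\cG[q,z]$ be the set of members of
$\cG$ that pass $(q,z)$. A \emph{random query} is distributed as $(X,U)$, and a
\emph{random test} as $((X,U),Z)$, where $U$ is uniform on $[0,1]$, $Z$ is Rademacher, and
$X,U,Z$ are independent.

We say that $\cG$ \emph{shatters} the queries $q_1,\dots,q_k$ if, for every
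$z\in\{-1,1\}^k$, some member of $\cG$ passes all of $(q_1,z_1),\dots,(q_k,z_k)$. Two
queries $(x,r)$ and $(x,r')$ with $r\le r'$ are never shattered, as no function has both
$f(x)\le r-\gamma$ and $f(x)\ge r'+\gamma$. Hence shattered queries have distinct points,
and there are at most $d$ of them.

Let $p_k(\cG)$ be the probability that $\cG$ shatters $k$ independent random queries, so
that $p_0(\cG)=\Ind\{\cG\ne\emptyset\}$ and $p_{d+1}(\cG)=0$. For $\lambda\ge1$, we measure
the size of $\cG$ by
\[
W_\lambda(\cG)\coloneqq\sum_{k=0}^d\lambda^k p_k(\cG)\;.
\]
This quantity is monotone in $\cG$, equals $0$ if $\cG$ is empty, and is at least $1$
otherwise. Our first lemma says that a random test almost halves it.

\begin{lemma}[Halving]\label{lem:halving}
For every $\cG\subset\cF$ and a random test $T$,
\[
\E\bigl[W_\lambda(\cG[T])\bigr]\le\left(\frac12+\frac1{2\lambda}\right)W_\lambda(\cG)\;.
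\]
\end{lemma}

\begin{proof}
For any query $q$ and any $k$-tuple of queries $Q$,
\[
\sum_{z\in\{-1,1\}}\Ind\{\cG[q,z]\text{ shatters }Q\}
\le\Ind\{\cG\text{ shatters }Q\}+\Ind\{\cG\text{ shatters }(Q,q)\}\;.
\]
Indeed, if one of the two subclasses shatters $Q$ then so does $\cG$, and if both do then
$\cG$ shatters $(Q,q)$. Averaging over random $q$ and $Q$ gives
$2\,\E[p_k(\cG[T])]\le p_k(\cG)+p_{k+1}(\cG)$. Multiply by $\lambda^k$, sum over
$k=0,\dots,d$, and use $p_{d+1}(\cG)=0$.
\end{proof}

Next we define the soft maximum. Let $T_i=((X_i,U_i),Z_i)$, for $i\in[m]$, be independent
random tests. For $I\subset[m]$, let $\cF_I$ be the set of functions in $\cF$ that pass
$T_i$ for all $i\in I$. Given $t\in[0,\infty)^m$, draw $I$ by including each $i$
independently with probability $1-e^{-t_i}$, and set
\[
S_\lambda(t)\coloneqq\E_I\bigl[W_\lambda(\cF_I)\bigr]\;,
\]
where the tests are held fixed. A function $f\in\cF$ belongs to $\cF_I$ exactly when $I$
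avoids the tests that $f$ fails, and in that case $W_\lambda(\cF_I)\ge1$. Therefore
\begin{equation}\label{eq:softmax}
\ln S_\lambda(t)\ge-\sum_{i=1}^m t_i\,\Ind\{f\text{ fails }T_i\}
\qquad\text{for all }f\in\cF\;.
\end{equation}
A \emph{weight} is a bounded non-negative random variable. For a weight $\xi$, let
$\xi_1,\dots,\xi_m$ be i.i.d.\ copies of it, independent of the tests, and define the number
\begin{equation}\label{eq:phi}
\Phi_\lambda(\xi)\coloneqq
\E\left[\ln S_\lambda(\xi_1,\dots,\xi_m)+\frac12\sum_{i=1}^m\xi_i\right]\;.
\end{equation}
Whatever the weight, this number controls the Rademacher average
\[
\cR\coloneqq\E\left[\sup_{f\in\cF}\frac1m\sum_{i=1}^m Z_if(X_i)\right]\;.
\]

\begin{lemma}[Domination]\label{lem:lower}
For every weight $\xi$, we have $m\,\E[\xi]\,(\cR-\gamma)\le\Phi_\lambda(\xi)$.
\end{lemma}

\begin{proof}
Let $N$ be the largest number of tests among $T_1,\dots,T_m$ passed by a single $f\in\cF$.
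Apply \eqref{eq:softmax} to a maximizer, chosen as a function of the tests alone. Since the
$\xi_i$ are independent of the tests,
\[
\Phi_\lambda(\xi)\ge-\E[\xi]\bigl(m-\E[N]\bigr)+\frac m2\E[\xi]
=\E[\xi]\left(\E[N]-\frac m2\right)\;.
\]
Given $X_i$ and $Z_i$, a fixed $f$ passes $T_i$ with probability at least $f(X_i)-\gamma$ if
$Z_i=1$, and at least $1-f(X_i)-\gamma$ if $Z_i=-1$. Averaging over the $U_i$ first, we get
\[
\E[N]\ge\E\left[\sup_{f\in\cF}\sum_{i=1}^m\left(\frac{1-Z_i}2+Z_if(X_i)-\gamma\right)\right]
=\frac m2+m(\cR-\gamma)\;.\qedhere
\]
\end{proof}

It remains to bound $\Phi$ from above. We do so with two ways of changing the weight. The
first one rescales it.

\begin{lemma}[Doubling]\label{lem:doubling}
For every weight $\xi$, we have $\Phi_{16\lambda}(2\xi)\le2\Phi_\lambda(\xi)+3d$.
\end{lemma}

\begin{proof}
If $I$ and $I'$ are drawn independently with parameter $t$, then $I\cup I'$ is distributed
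as a draw with parameter $2t$. Moreover,
\[
W_{16\lambda}(\cF_{I\cup I'})\le16^d\,W_\lambda(\cF_{I\cup I'})
\le16^d\,W_\lambda(\cF_I)\,W_\lambda(\cF_{I'})\;.
\]
The second inequality is trivial if $\cF_{I\cup I'}$ is empty, and otherwise follows from
$\cF_{I\cup I'}\subset\cF_I$ and $W_\lambda(\cF_{I'})\ge1$. Hence
$S_{16\lambda}(2t)\le16^dS_\lambda(t)^2$. Take logarithms and expectations, and note that
$\ln16<3$.
\end{proof}

The second one exchanges the weight for another with the same second moment.

\begin{lemma}[Replacement]\label{lem:replacement}
If $\xi,\xi'$ are weights with $\E[\xi']\le\E[\xi]$ and $\E[\xi'^2]=\E[\xi^2]$, then
\[
\Phi_\lambda(\xi)\le\Phi_\lambda(\xi')
+m\left(\frac{\E[\xi]}{2\lambda}+\frac{\E[\xi^3]+\E[\xi'^3]}{24}\right)\;.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:phi}, replace $\xi_1,\dots,\xi_m$ by independent copies of $\xi'$, one at a
time. It is enough to show that each replacement lowers the expectation by at most the
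quantity in parentheses.

Consider the $i$-th replacement, and condition on all the tests and weights of index other
than $i$. Let $\cG\coloneqq\cF_{I\setminus\{i\}}$, and put
\[
A\coloneqq\E_I\bigl[W_\lambda(\cG)\bigr]>0\;,\qquad
u\coloneqq1-\frac1A\,\E_I\bigl[W_\lambda(\cG[T_i])\bigr]\in[0,1]\;.
\]
Under the conditioning, $A$ is a constant and $u$ is a function of $T_i$ alone. In
particular $u$ is independent of the $i$-th weight, and Lemma~\ref{lem:halving} gives
$\E[\frac12-u]\le\frac1{2\lambda}$. When the $i$-th weight equals $s$, distinguishing the
cases $i\notin I$ and $i\in I$ shows that $S_\lambda=e^{-s}A+(1-e^{-s})(1-u)A$. Thus
\[
\ln S_\lambda+\frac s2=\ln A+g(s)\;,\qquad\text{where }
g(s)\coloneqq\ln\bigl(1-u+ue^{-s}\bigr)+\frac s2\;.
\]
In terms of $v\coloneqq ue^{-s}/(1-u+ue^{-s})\in[0,1]$, we have $g'=\frac12-v$,
$g''=v(1-v)$ and $|g'''|=v(1-v)|1-2v|\le\frac14$. By Taylor's theorem, for all $s\ge0$,
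\[
\left|g(s)-\Bigl(\frac12-u\Bigr)s-\frac{u(1-u)}2s^2\right|\le\frac{s^3}{24}\;.
\]
Substitute for $s$ the old and the new $i$-th weight, and take expectations. The quadratic
terms cancel, leaving
\[
\E[g(\xi_i)]-\E[g(\xi'_i)]
\le\E\Bigl[\frac12-u\Bigr]\bigl(\E[\xi]-\E[\xi']\bigr)+\frac{\E[\xi^3]+\E[\xi'^3]}{24}\;.
\]
Since $0\le\E[\xi]-\E[\xi']\le\E[\xi]$, the first term on the right is at most
$\E[\xi]/(2\lambda)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Replacing each $f$ by $(f-a)/(b-a)$ and $\e$ by $\e/(b-a)$, we may assume that
$[a,b]=[0,1]$. We use the notation of Section~\ref{sec:aux} with $\gamma\coloneqq c\e$. By
\eqref{eq:sample}, $d$ is finite and $m\ge d$. Let $J\ge0$ be the largest integer such that
$64^Jd\le m$.

For $j=0,\dots,J$, let $w_j$ be the weight equal to $4^{-j}$ with probability $64^jd/m$ and
to $0$ otherwise. On average it keeps $64^jd$ of the $m$ tests, and its moments are given by
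\[
m\,\E[w_j]=16^jd\;,\qquad m\,\E[w_j^2]=4^jd\;,\qquad m\,\E[w_j^3]=d\;.
\]
Set $\phi_j\coloneqq\Phi_{16^j}(w_j)$. As $W_1\le d+1$, we have
$\phi_0\le\ln(d+1)+d/2\le2d$. For $1\le j\le J$,
\begin{equation}\label{eq:recursion}
\phi_j\overset{\mathrm{(a)}}{\le}\Phi_{16^j}(2w_{j-1})+d
\overset{\mathrm{(b)}}{\le}2\phi_{j-1}+4d\;,
\end{equation}
and consequently
\begin{equation}\label{eq:rademacher}
\cR-\gamma\overset{\mathrm{(c)}}{\le}\frac{\phi_J}{16^Jd}
\overset{\mathrm{(d)}}{\le}\frac6{8^J}
\overset{\mathrm{(e)}}{\le}48\sqrt{\frac dm}\;.
\end{equation}
The five steps are justified as follows.
\begin{enumerate}[(a),itemsep=1pt]
\item Apply Lemma~\ref{lem:replacement} with $\lambda=16^j$, $\xi=w_j$ and $\xi'=2w_{j-1}$.
Here $\E[\xi']=\E[\xi]/8$, the second moments agree, and the error term equals
$d/2+(d+8d)/24\le d$.
\item Apply Lemma~\ref{lem:doubling} with $\lambda=16^{j-1}$ and $\xi=w_{j-1}$.
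\item Apply Lemma~\ref{lem:lower} with $\lambda=16^J$ and $\xi=w_J$.
\item By \eqref{eq:recursion}, $\phi_j+4d\le2(\phi_{j-1}+4d)$, so $\phi_J+4d\le2^J\cdot6d$.
\item The maximality of $J$ gives $64^{J+1}d>m$.
\end{enumerate}

The passage from \eqref{eq:rademacher} to the theorem is standard. Let
\[
\Delta_\pm\coloneqq\sup_{f\in\cF}\;\pm\left(\frac1m\sum_{i=1}^m f(X_i)-\E[f(X)]\right)\;,
\]
and let $X'_1,\dots,X'_m$ be copies of $X$, independent of each other and of everything
else. By Jensen's inequality, and because exchanging $X_i$ with $X'_i$ does not change the
joint law,
\begin{align*}
\E[\Delta_\pm]
&\le\E\left[\sup_{f\in\cF}\frac1m\sum_{i=1}^m\bigl(f(X_i)-f(X'_i)\bigr)\right]\\
&=\E\left[\sup_{f\in\cF}\frac1m\sum_{i=1}^mZ_i\bigl(f(X_i)-f(X'_i)\bigr)\right]\le2\cR\;.
\end{align*}
Changing one $X_i$ moves each of $\Delta_+$ and $\Delta_-$ by at most $1/m$, so McDiarmid's
inequality applies to both. Put $L\coloneqq\fat_\gamma(\cF)+\ln(2/\delta)$, and note that
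$d\le3L/2$ because $\ln2>2/3$. With probability at least $1-\delta$,
\[
\max\{\Delta_+,\Delta_-\}
\le2\gamma+96\sqrt{\frac dm}+\sqrt{\frac{\ln(2/\delta)}{2m}}
\le2c\e+120\sqrt{\frac Lm}\le\e\;,
\]
where the last inequality is \eqref{eq:sample}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aiyer et~al.(2026)]{Aiyer2026}
Aiyer, S., Mansour, Y., Moran, S., Shao, H., Waknine, T., 2026.
Scale-sensitive shattering: Learnability and evaluability at optimal scale.
arXiv:2605.13684.

\bibitem[Alon et~al.(1997)]{Alon1997}
Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D., 1997.
Scale-sensitive dimensions, uniform convergence, and learnability.
Journal of the ACM 44, 615--631.

\bibitem[Alon et~al.(2021)]{Alon2021}
Alon, N., Hanneke, S., Holzman, R., Moran, S., 2021.
A theory of PAC learnability of partial concept classes.
In: IEEE Symposium on Foundations of Computer Science.

\bibitem[Alon et~al.(2026)]{Alon2026}
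Alon, N., Hanneke, S., Moran, S., Waknine, T., 2026.
Uniform convergence at optimal rate and scale. arXiv:2610.24336.

\bibitem[Bartlett and Long(1998)]{Bartlett1998}
Bartlett, P.L., Long, P.M., 1998.
Prediction, learning, uniform convergence, and scale-sensitive dimensions.
Journal of Computer and System Sciences 56, 174--190.

\bibitem[Chatterjee(2005)]{Chatterjee2005}
Chatterjee, S., 2005. A simple invariance theorem. arXiv:math/0508213.

\bibitem[Colomboni et~al.(2025)]{Colomboni2025}
Colomboni, R., Esposito, E., Paudice, A., 2025.
An improved uniform convergence bound with fat-shattering dimension.
Information Processing Letters. Cited in the 2023 version, arXiv:2307.06644.

\bibitem[Goel et~al.(2023)]{Goel2023}
Goel, S., Hanneke, S., Moran, S., Shetty, A., 2023.
Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119.

\bibitem[Hanneke(2012)]{Hanneke2012}
Hanneke, S., 2012.
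Activized learning: Transforming passive to active with improved label complexity.
Journal of Machine Learning Research 13, 1469--1587.

\bibitem[Kearns and Schapire(1994)]{Kearns1994}
Kearns, M.J., Schapire, R.E., 1994.
Efficient distribution-free learning of probabilistic concepts.
Journal of Computer and System Sciences 48, 464--497.

\bibitem[Korada and Montanari(2011)]{Korada2011}
Korada, S.B., Montanari, A., 2011.
Applications of the Lindeberg principle in communications and statistical learning.
IEEE Transactions on Information Theory 57, 2440--2450.

\bibitem[Lindeberg(1922)]{Lindeberg1922}
Lindeberg, J.W., 1922.
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
Mathematische Zeitschrift 15, 211--225.

\bibitem[McDiarmid(1989)]{McDiarmid1989}
McDiarmid, C., 1989. On the method of bounded differences.
In: Surveys in Combinatorics. Cambridge University Press, pp. 148--188.

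\bibitem[Mendelson and Vershynin(2003)]{Mendelson2003}
Mendelson, S., Vershynin, R., 2003. Entropy and the combinatorial dimension.
Inventiones Mathematicae 152, 37--55.

\bibitem[Pajor(1985)]{Pajor1985}
Pajor, A., 1985. Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann, Paris.

\bibitem[Rudelson and Vershynin(2006)]{Rudelson2006}
Rudelson, M., Vershynin, R., 2006.
Combinatorics of random processes and sections of convex bodies.
Annals of Mathematics 164, 603--648.

\bibitem[Zou(2026)]{Zou2026}
Zou, L.-Y., 2026.
The optimal sample complexity of agnostic PAC learning for partial concept classes.
arXiv:2611.27946.

\end{thebibliography}

\end{document}
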